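# Implicit functions for Lipschitz equations by averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a Lipschitz mapping from an open bounded set $D\subset\mathbb R^n$ to $\mathbb R^n$, and let $\bar x$ be a zero of $F$ at which Clarke's generalized Jacobian is nonsingular. Jongen, Klatte and Tammer (1990) proved that every $G$ sufficiently close to $F$ in the Lipschitz norm has exactly one zero near $\bar x$, and that this zero is a Lipschitz function of $G$. We give a short proof of the full theorem: average $G$ over small balls and minimize the norm of the average. Beyond Rademacher's theorem, only elementary calculus and integration are needed. No inverse function theorem, fixed point theorem, mapping degree or calculus of generalized gradients is used. We also recover the application to stationary points of $C^2$ programs satisfying Kojima's determinant condition.

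*Key words:* Implicit function, generalized Jacobian, Lipschitz continuity, averaging, stationary point.

## 1. Introduction

Consider an equation $F(x)=0$, where $F:D\to\mathbb R^n$ is Lipschitz on an open bounded set $D\subset\mathbb R^n$, together with a solution $\bar x$ at which the generalized Jacobian contains no singular matrix. The main theorem of Jongen, Klatte and Tammer [8, Theorem 2.1] treats the mapping itself as the parameter. For $G$ near $F$ in the Lipschitz norm, the equation $G(x)=0$ has a locally unique solution, which depends on $G$ in a Lipschitz way. Applied to Kojima's form [10] of the Karush–Kuhn–Tucker conditions, this yields the sensitivity of stationary points in nonlinear programming. Our purpose is to simplify the proof.

The argument in [8] combines Clarke's inverse and implicit function theorems [2, 3], the Brouwer degree, and a covering argument along segments of mappings. The degree can be avoided by combining Clarke's theorem with the persistence of Lipschitz invertibility under small Lipschitz perturbations; see [15, 4] and, for a recent quantitative form, [1]. One may also apply Clarke's argument directly to the perturbed mapping, cf. [13]. This is the most economical earlier route known to us, but it still requires the proof of Clarke's theorem. That proof has three main steps:

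- a separating vector is chosen for each direction;
- Fubini's theorem supplies segments along which the mapping is differentiable almost everywhere;
- solvability is deduced from the calculus of generalized gradients.

Other treatments obtain solvability from invariance of domain [12, 7], or from a separate interior mapping theorem for maps approximable by convex sets of operators [5].

Here a single averaging replaces all three steps. The Jacobians of all mappings near $F$ lie, near $\bar x$, in one compact convex set of nonsingular matrices. Averaging keeps them in this set and makes the mapping $C^1$. For a $C^1$ mapping, the required estimate is an integration along a segment, and a zero is found by minimizing the norm. Both conclusions survive a uniform limit. The constants do not depend on $G$, so no separate perturbation theorem is needed.

The individual devices are not new. The convex set of matrices and the lower Lipschitz estimate are Clarke's [2]. Smooth approximation with controlled Jacobians goes back to Warga [17] and Pourciau [14], whose approach is the closest to ours in spirit; see also [11]. The implicit function theorem of Warga [18] draws on the classical inverse function theorem and Schauder's theorem. Minimizing the squared norm is a textbook step [16, Theorem 2-11], which Clarke uses in nonsmooth form. The final comparison of two solutions is standard, cf. [15, 4]. Our contribution is to arrange these devices into a proof of the whole theorem in which the only equation ever solved is a smooth one, by Fermat's rule.

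Section 2 contains the complete proof. Section 3, on which nothing in Section 2 depends, gives the application to stationary points.

Throughout, $\|\cdot\|$ is the Euclidean norm and $|||\cdot|||$ the induced matrix norm. The closed and open balls about $x$ of radius $r$ are $B(x,r)$ and $\mathring B(x,r)$. The Jacobian of a mapping $G$ is $\nabla G$.

## 2. The Implicit Function Theorem

Let $L(D)$ be the space of Lipschitz mappings $G:D\to\mathbb R^n$, and let $\operatorname{Lip}(G)$ be the least Lipschitz constant of $G$. Put

$$
\|G\|_L=\max\Big\{\sup_{x\in D}\|G(x)\|,\ \operatorname{Lip}(G)\Big\},\qquad
U_\mu(F)=\{G\in L(D)\mid \|G-F\|_L<\mu\}.
$$

By Rademacher's theorem [6, 3.1.6], a Lipschitz mapping $G$ on an open subset of $\mathbb R^n$ is differentiable almost everywhere. Clearly $|||\nabla G(x)|||\le\operatorname{Lip}(G)$ wherever $\nabla G(x)$ exists.

The *generalized Jacobian* $\partial F(\bar x)$ is the convex hull of all limits $\lim\nabla F(x^k)$, where $x^k\to\bar x$ and $F$ is differentiable at each $x^k$. These limits form a nonempty, closed and bounded set, so $\partial F(\bar x)$ is nonempty and compact. It is called *nonsingular* if all its elements are.

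**Theorem 2.1** (Jongen, Klatte and Tammer [8]). *Let $D\subset\mathbb R^n$ be open and bounded, $F\in L(D)$ and $\bar x\in D$. Assume that $F(\bar x)=0$ and that $\partial F(\bar x)$ is nonsingular. Then there are $\nu,\mu,\gamma>0$ with the following properties.*

(i) *Every $G\in U_\mu(F)$ has exactly one zero $x(G)$ in $\mathring B(\bar x,\nu)$, and $x(G)\in B(\bar x,\frac12\nu)$.*

(ii) *For all $G_1,G_2\in U_\mu(F)$,*

$$
\|x(G_1)-x(G_2)\|\le\gamma\max_{x\in B(\bar x,\nu/2)}\|G_1(x)-G_2(x)\|\le\gamma\|G_1-G_2\|_L .
$$

Part (ii) includes the sharper estimate recorded after the theorem in [8].

We need one lemma. Its proof uses the fact that the mean of a measurable function with values in a compact convex set $\Omega$ lies in $\Omega$. (For simple functions the mean is a convex combination; the general case follows by uniform approximation.)

**Lemma 2.1.** *Let $\nu,\delta>0$ and $V=B(\bar x,\nu)$. Let $\Omega$ be a compact convex set of $(n,n)$-matrices such that*

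$$
\|Mv\|\ge\delta\|v\|\qquad\text{for all } M\in\Omega,\ v\in\mathbb R^n. \tag{1}
$$

*Let $G:B(\bar x,2\nu)\to\mathbb R^n$ be Lipschitz, with $\nabla G\in\Omega$ almost everywhere. Then:*

(a) *$\|G(x)-G(y)\|\ge\delta\|x-y\|$ for all $x,y\in V$;*

(b) *if $\|G(\bar x)\|<\frac12\delta\nu$, then $G$ has a zero in $V$.*

**Proof.** *The smooth case.* We first prove (a) and (b) for any mapping $G$ that is $C^1$ near $V$ and has $\nabla G\in\Omega$ on $V$. For $x,y\in V$,

$$
G(x)-G(y)=M(x-y),\qquad M=\int_0^1\nabla G\big(y+t(x-y)\big)\,dt\in\Omega,
$$

so (1) gives (a). For (b), let $x^*$ minimize $\|G\|$ on $V$. By (a),

$$
\delta\|x^*-\bar x\|\le\|G(x^*)\|+\|G(\bar x)\|\le2\|G(\bar x)\|<\delta\nu .
$$

Thus $x^*$ is an interior point of $V$, and the gradient $2\nabla G(x^*)^{\mathrm T}G(x^*)$ of $\|G\|^2$ vanishes. Since $\nabla G(x^*)$ is nonsingular by (1), we get $G(x^*)=0$.

*The general case.* For $0<\varepsilon<\nu$ let $\omega_\varepsilon$ be the volume of $B(0,\varepsilon)$. On the neighborhood $\mathring B(\bar x,2\nu-\varepsilon)$ of $V$ define

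$$
G_\varepsilon(x)=\frac1{\omega_\varepsilon}\int_{B(0,\varepsilon)}G(x+u)\,du,
\qquad\text{so that}\qquad
\|G_\varepsilon(x)-G(x)\|\le\varepsilon\operatorname{Lip}(G).
$$

The difference quotients of $G$ are bounded. By dominated convergence, the partial derivatives of $G_\varepsilon$ therefore exist and form the matrix

$$
\nabla G_\varepsilon(x)=\frac1{\omega_\varepsilon}\int_{B(x,\varepsilon)}\nabla G(u)\,du\in\Omega .
$$

This integral is continuous in $x$ because $\nabla G$ is bounded. Hence the smooth case applies to $G_\varepsilon$, and letting $\varepsilon\to0$ gives (a).

If $\|G(\bar x)\|<\frac12\delta\nu$, the same inequality holds for $G_\varepsilon$ when $\varepsilon$ is small. Then $G_\varepsilon$ has a zero $x_\varepsilon\in V$, and

$$
\min_{x\in V}\|G(x)\|\le\|G(x_\varepsilon)\|\le\varepsilon\operatorname{Lip}(G).
$$

Letting $\varepsilon\to0$ gives (b). □

**Proof of Theorem 2.1.** Since $\partial F(\bar x)$ is compact and nonsingular, there is a $\delta>0$ with $\|Mv\|\ge3\delta\|v\|$ for all $M\in\partial F(\bar x)$ and all $v$. The compact convex set

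$$
\Omega=\{M+E\mid M\in\partial F(\bar x),\ |||E|||\le2\delta\}
$$

then satisfies (1).

Choose $\nu>0$ such that $B(\bar x,2\nu)\subset D$ and such that, on this ball, $\nabla F(x)$ is within distance $\delta$ of $\partial F(\bar x)$ whenever it exists. This is possible because the Jacobians are bounded and all their cluster points as $x\to\bar x$ belong to $\partial F(\bar x)$. Put

$$
\mu=\min\{\delta,\tfrac12\delta\nu\},\qquad \gamma=1/\delta .
$$

*Proof of* (i). Let $G\in U_\mu(F)$. Almost everywhere, $|||\nabla G-\nabla F|||\le\operatorname{Lip}(G-F)<\delta$. Hence $\nabla G\in\Omega$ almost everywhere on $B(\bar x,2\nu)$. Moreover, $\|G(\bar x)\|=\|G(\bar x)-F(\bar x)\|<\frac12\delta\nu$. By Lemma 2.1(b), $G$ has a zero $x(G)$ in $B(\bar x,\nu)$. By (a), it is the only one there, and

$$
\|x(G)-\bar x\|\le\gamma\|G(\bar x)\|<\tfrac12\nu .
$$

*Proof of* (ii). Write $x_i=x(G_i)$. Apply (a) to $G_1$ and use $G_1(x_1)=0=G_2(x_2)$:

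$$
\|x_1-x_2\|\le\gamma\|G_1(x_1)-G_1(x_2)\|=\gamma\|G_2(x_2)-G_1(x_2)\| .
$$

Since $x_2\in B(\bar x,\frac12\nu)$, this proves (ii). □

**Remark 2.1.** Taking $G=F-v$ with $v\in\mathbb R^n$, $\|v\|<\mu$, shows that $F$ has a Lipschitz inverse near $\bar x$. So Clarke's inverse function theorem is a consequence of the proof above.

**Remark 2.2.** In [8], existence is obtained from an auxiliary result [8, Lemma 2.3] which allows all continuous, uniformly small perturbations. That result contains Brouwer's fixed point theorem. Indeed, take $F(x)=x$ and $G(x)=x-a\varphi(x/a)$, where $\varphi:\mathbb R^n\to B(0,1)$ is continuous and $a>0$ is small. We do not reprove it. Theorem 2.1 does not need it, because there the Jacobians of $G$ are under control as well.

## 3. Sensitivity of stationary points

For $C^2$ functions $f_0,\dots,f_m:\mathbb R^n\to\mathbb R$, let $P(f)$ be the problem of minimizing $f_0(z)$ subject to $f_i(z)=0$ for $1\le i\le l$ and $f_j(z)\le0$ for $l<j\le m$. Write $\alpha^+=\max\{\alpha,0\}$ and $\alpha^-=\min\{\alpha,0\}$. The *stationary points* of $P(f)$ are the zeros $x=(z,y)\in\mathbb R^{n+m}$ of Kojima's mapping

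$$
F_f(z,y)=\begin{pmatrix}
\nabla f_0(z)+\sum_{i=1}^{l}y_i\nabla f_i(z)+\sum_{j=l+1}^{m}y_j^+\nabla f_j(z)\\[2pt]
-f_i(z)\quad(1\le i\le l)\\[2pt]
y_j^--f_j(z)\quad(l<j\le m)
\end{pmatrix}.
$$

Fix a stationary point $\bar x=(\bar z,\bar y)$. Let $A$ be the matrix with columns $\nabla f_1(\bar z),\dots,\nabla f_m(\bar z)$, and let $C$ be the derivative with respect to $z$ of the first block of $F_f$ at $\bar x$. Let $Q$ be the box of all $s\in[0,1]^m$ such that $s_i=1$ if $i\le l$ or $\bar y_i>0$, and $s_i=0$ if $i>l$ and $\bar y_i<0$. With $S=\operatorname{diag}(s)$ and $I$ the unit matrix, put

$$
M(s)=\begin{pmatrix}C&AS\\-A^{\mathrm T}&I-S\end{pmatrix}.
$$

Kojima's determinant condition reads:

$$
\det M(s)\ \text{ has the same nonzero sign at all vertices } s \text{ of } Q. \tag{2}
$$

If the gradients of the active constraints at $\bar z$ are linearly independent, (2) characterizes strong stability of $\bar x$ in Kojima's sense [10]; see [8, Lemma 3.1]. The proofs below use (2) directly.

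For $\rho>0$, let $\mathcal N_\rho(h)$ be the maximum of $|h_i(z)|$, $\|\nabla h_i(z)\|$ and $|||\nabla^2h_i(z)|||$ over $0\le i\le m$ and $z\in B(\bar z,\rho)$. The next two statements correspond to Theorems 3.1 and 3.2 of [8].

**Theorem 3.1.** *At a stationary point $\bar x$ of $P(f)$, the set $\partial F_f(\bar x)$ is nonsingular if and only if (2) holds.*

**Theorem 3.2.** *Let $\bar x$ be a stationary point of $P(f)$ satisfying (2), and let $\rho>0$. Then there are $\bar\nu,\bar\mu,\bar\gamma>0$ with the following properties.*

(i) *For every $C^2$ mapping $g$ with $\mathcal N_\rho(g-f)<\bar\mu$, the problem $P(g)$ has exactly one stationary point $\bar x(g)$ in $\mathring B(\bar x,\bar\nu)$, and $\bar x(g)\in B(\bar x,\frac12\bar\nu)$.*

(ii) *For any two such mappings, $\|\bar x(g^1)-\bar x(g^2)\|\le\bar\gamma\,\mathcal N_\rho(g^1-g^2)$.*

In place of the induction in [8, Lemma 3.2] we use the familiar multilinearity of the determinant. For this parametrized view of Kojima's mapping, cf. [9, 12]. The deduction of Theorem 3.2 follows [8].

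**Proof of Theorem 3.1.** The mapping $F_f$ is differentiable exactly where $y_j\ne0$ for all $j>l$. Near $\bar x$, only the signs of those $y_j$ with $\bar y_j=0$ are free, and every choice of them occurs arbitrarily close to $\bar x$. The limiting Jacobians are therefore the matrices $M(s)$ with $s$ a vertex of $Q$. As $M$ is affine, $\partial F_f(\bar x)=M(Q)$.

Each $s_i$ occurs in just one column of $M(s)$, so $\det M(s)$ is affine in each $s_i$ separately. It thus attains its minimum and maximum over $Q$ at vertices, and (2) implies that it never vanishes on $Q$. The converse holds because $Q$ is connected. □

**Proof of Theorem 3.2.** Let $D=\mathring B(\bar x,\rho)$ and $h=g^1-g^2$. In $F_{g^1}-F_{g^2}$ the terms $y_j^-$ cancel, leaving only terms $\nabla h_0(z)$, $y_i\nabla h_i(z)$, $y_j^+\nabla h_j(z)$ and $-h_i(z)$. On $B(\bar z,\rho)$, the number $\mathcal N_\rho(h)$ is both a bound and a Lipschitz constant for $h_i$ and $\nabla h_i$. The factors $y_i$ and $y_j^+$ are bounded and Lipschitz on $D$. Consequently

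$$
\|F_{g^1}-F_{g^2}\|_L\le\lambda\,\mathcal N_\rho(g^1-g^2),
$$

with $\lambda>0$ depending only on $D$ and $m$. By Theorem 3.1, Theorem 2.1 applies to $F_f\in L(D)$. Take $\bar\nu=\nu$, $\bar\mu=\mu/\lambda$ and $\bar\gamma=\lambda\gamma$. □

## References

[1] J. Berry, O. Ley and F.J. Silva, "A nonsmooth extension of the Brezzi–Rappaz–Raviart approximation theorem via metric regularity techniques and applications to nonlinear PDEs," arXiv:2507.05774.

[2] F.H. Clarke, "On the inverse function theorem," *Pacific Journal of Mathematics* 64 (1976) 97–102.

[3] F.H. Clarke, *Optimization and Nonsmooth Analysis* (Wiley, New York, 1983).

[4] A.L. Dontchev and R.T. Rockafellar, *Implicit Functions and Solution Mappings* (Springer, New York, 2009).

[5] M. Fabián and D. Preiss, "A generalization of the interior mapping theorem of Clarke and Pourciau," *Commentationes Mathematicae Universitatis Carolinae* 28 (1987) 311–324.

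[6] H. Federer, *Geometric Measure Theory* (Springer, Berlin, 1969).

[7] T. Fukui, K. Kurdyka and L. Paunescu, "Tame nonsmooth inverse mapping theorems," *SIAM Journal on Optimization* 20 (2010) 1573–1590.

[8] H.Th. Jongen, D. Klatte and K. Tammer, "Implicit functions and sensitivity of stationary points," *Mathematical Programming* 49 (1990) 123–138.

[9] D. Klatte and B. Kummer, *Nonsmooth Equations in Optimization* (Kluwer, Dordrecht, 2002).

[10] M. Kojima, "Strongly stable stationary solutions in nonlinear programs," in: S.M. Robinson, ed., *Analysis and Computation of Fixed Points* (Academic Press, New York, 1980) pp. 93–138.

[11] K. Kondo and M. Tanaka, "Approximations of Lipschitz maps via immersions and differentiable exotic sphere theorems," arXiv:1408.6036.

[12] B. Kummer, "Lipschitzian inverse functions, directional derivatives, and applications in $C^{1,1}$ optimization," *Journal of Optimization Theory and Applications* 70 (1991).

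[13] Phan Phien, "Some quantitative results on Lipschitz inverse and implicit functions theorems," arXiv:1204.4916.

[14] B.H. Pourciau, "Analysis and optimization of Lipschitz continuous mappings," *Journal of Optimization Theory and Applications* 22 (1977) 311–351.

[15] S.M. Robinson, "Strongly regular generalized equations," *Mathematics of Operations Research* 5 (1980) 43–62.

[16] M. Spivak, *Calculus on Manifolds* (Benjamin, New York, 1965).

[17] J. Warga, "Derivate containers, inverse functions, and controllability," in: D.L. Russell, ed., *Calculus of Variations and Control Theory* (Academic Press, New York, 1976).

[18] J. Warga, "An implicit function theorem without differentiability," *Proceedings of the American Mathematical Society* 69 (1978) 65–69.
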